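# Robust Learning of Polynomial Classifiers: Efficient Algorithms and the Optimal Loss in Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial threshold functions of fixed degree $d$ in $n$ variables can be learned by linear programming. An efficient learner that must also withstand test-time attacks may have to give up part of the attack radius. Awasthi, Dutta and Vijayaraghavan (2019) bounded this loss for $d\le2$ and left higher degrees open. We settle the question for every $d\ge6$ in their model, which is proper, realizable learning under $\ell_\infty$ attacks. A loss factor $c\sqrt{n/\log n}$ is achievable in polynomial time for every constant $c>0$, and a factor $o(\sqrt{n/\log n})$ is impossible under randomized Gap-ETH. The exponent $1/2$ does not depend on the attack norm. A single cone program loses $O(\sqrt n)$ for every norm, and no smaller exponent is possible unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For $\ell_p$ norms, $\mathrm{NP}\ne\mathrm{RP}$ suffices. Properness matters: under $\ell_1$ attacks, an efficient improper learner loses only a constant.

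## 1 Introduction

A classifier is adversarially robust if its prediction survives small changes to the input. Take labeled points $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, and let $\mathcal P_d$ be the polynomials of degree at most $d$. Robust training of a polynomial classifier is the problem
$$
\text{find } f\in\mathcal P_d\quad\text{such that}\quad \min_{\|z\|\le r}y_if(x_i+z)>0\quad\text{for all }i.\tag{1}
$$
For $r=0$ this is a linear program. For $r>0$ it is still convex, but the inner minimization is hard. Awasthi et al. (2019) therefore measured the price of efficiency by a factor $\gamma$. The data are separable at radius $r$, and the learner must return a polynomial that is robust at radius $r/\gamma$. For $\ell_\infty$ attacks they obtained $\gamma=1$ when $d=1$ and $\gamma=O(\sqrt{\log n})$ when $d=2$, together with a polylogarithmic hardness result. They left higher degrees open.

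Their method needs a routine that either attacks a given polynomial at radius $r$ or certifies it at radius $r/\gamma$. From degree four on, this task is NP-hard for every $\gamma$, since a quartic form is nonnegative near the origin only if it is nonnegative everywhere. The same fact obstructs lower bounds, because a reduction cannot check the learner's answer.

We get around both obstacles. For the upper bound, we show that every solution of (1) can be averaged into a polynomial that withstands a stronger adversary at a smaller radius. This adversary acts on Taylor features, and its best attack has a closed form. For the lower bound, we make the learner choose between two candidate polynomials, and we read off the choice without checking it.

**Our contributions** are as follows. We:

- **Give efficient proper learners for every degree:** The loss is $O(d^{7/2}\sqrt n)$ for any norm, and $c\sqrt{n/\log n}$ for $\ell_p$ with $p>2$ (Theorems 1 and 2).
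- **Prove matching lower bounds for $d\ge6$:** The order $\sqrt{n/\log n}$ is optimal for $\ell_p$ with $4\le p\le\infty$, and the exponent $1/2$ is optimal for all norms (Theorem 3). This is the main result.
- **Separate proper from improper learning:** Under $\ell_1$ attacks, the optimal losses are $n^{1/2\pm o(1)}$ and $O(1)$, respectively (Theorem 4).

## 2 Background

The degree $d$ is fixed, and $p$ is a fixed rational number or $\infty$. We write $\|\cdot\|$ for the attack norm, $K$ for its unit ball, and $|\cdot|$ for the Euclidean norm of a vector or tensor.

**Robust learning.** A polynomial threshold function (PTF) is $\operatorname{sign}f$ with $f\in\mathcal P_d$, where $\operatorname{sign}0=1$. The robust error of a classifier $h$ is
$$\operatorname{err}_r(h)=\Pr_{(x,y)}\big[h(x+z)\ne y\text{ for some }\|z\|\le r\big].$$
A learner receives $r,\varepsilon,\eta$ and independent examples. It has *loss $\gamma$* if, whenever some PTF has $\operatorname{err}_r=0$, it returns $h$ with $\operatorname{err}_{r/\gamma}(h)\le\varepsilon$ with probability at least $1-\eta$. It is *proper* if $h$ is a PTF of degree at most $d$, given by its coefficients. It is *efficient* if its running time is polynomial in $n$, $1/\varepsilon$, $1/\eta$ and the bit length of the inputs.

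**John coordinates** are coordinates in which $K$ lies in the Euclidean unit ball and supports a distribution $\nu$ with $\mathbb E_\nu vv^\top\succeq I/(2n)$. By John's theorem (1948), a rational change of variables achieves this for every norm. For $\ell_p$, rescaling suffices.

**Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017) is used in its randomized form. It concerns 3-CNF formulas with $k$ variables and $O(k)$ clauses. It states that, for some constants $c,\delta>0$, no $O(2^{ck})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a $\delta$ fraction of the clauses.

*Table 1: Loss in radius for efficient proper learners.*

| Attack norm | Achievable, all $d$ | Impossible, $d\ge6$ | Assumption |
|---|---|---|---|
| $\ell_p$, $4\le p\le\infty$ | $c\sqrt{n/\log n}$, any $c>0$ | $o(\sqrt{n/\log n})$ | Gap-ETH |
| $\ell_p$, $1\le p\le\infty$ | $O(\sqrt n)$ | $n^{1/2-c}$, any $c>0$ | $\mathrm{NP}\ne\mathrm{RP}$ |
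| General | $O(\sqrt n)$ | $n^{1/2-c}$, any $c>0$ | $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ |

## 3 Problem formulation

We first replace (1) by a tractable problem, and then show that the replacement has a solution. We work in John coordinates.

**Perturbing the Taylor features.** For $\rho>0$, Taylor's formula reads $g(x+z)=g(x)+\langle\theta_x(g),\psi(z)\rangle$, where
$$
\theta_x(g)=\Big(\frac{(2\rho)^k}{k!}\nabla^kg(x)\Big)_{k=1}^d,\qquad \psi(z)=\Big(\frac{z^{\otimes k}}{(2\rho)^k}\Big)_{k=1}^d .
$$
If $\|z\|\le\rho$, then $|\psi(z)|^2\le\sum_{k\ge1}4^{-k}<1$. Letting the adversary choose any feature vector in the unit ball gives the following, by Cauchy–Schwarz.

**Proposition 1 (relaxation).** *For every $g\in\mathcal P_d$ and every $(x,y)$,*
$$
\min_{\|z\|\le\rho}y\,g(x+z)\ \ge\ \min_{|\psi|\le1}y\big(g(x)+\langle\theta_x(g),\psi\rangle\big)=y\,g(x)-|\theta_x(g)|.
$$

This is the feature-space relaxation of Xu et al. (2009) and Ribeiro et al. (2025, Propositions 1 and 2), with features centered at each example.

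**A converse after averaging.** The right side can be negative for a robust polynomial, however small $\rho$ is. An example is $z_1^2+\epsilon$ at the origin, with $\epsilon$ tiny. One linear operator repairs this at all points at once. The proof is in Appendix A.

**Proposition 2 (averaging).** *For each $r>0$ there is a linear map $\mathcal A:\mathcal P_d\to\mathcal P_d$ with the following property. If $yf>0$ on $x+rK$, then $g=\mathcal Af$ satisfies $y\,g(x)>0$ and*
$$
|\nabla^kg(x)|\le\big(16\,d^{7/2}\sqrt n/r\big)^k\,y\,g(x),\qquad k=1,\dots,d .
$$
*In particular, $|\theta_x(g)|\le y\,g(x)/2$ whenever $\rho\le r/(80\,d^{7/2}\sqrt n)$.*

## 4 Optimization

### 4.1 Proposed algorithms

Let $D=\binom{n+d}{d}$. The proofs for this section are in Appendix B.

> **Algorithm 1: Cone program for a general norm**
>
> 1. *Choose* a rational $\rho$ with $80\le r/(\rho\,d^{7/2}\sqrt n)\le100$.
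> 2. *Find* $g\in\mathcal P_d$ with $y_ig(x_i)-|\theta_{x_i}(g)|\ge1$ for all examples.
> 3. *Return* $\operatorname{sign}g$.

**Theorem 1 (any norm).** *For any norm given in John coordinates, Algorithm 1 is an efficient proper learner with loss $100\,d^{7/2}\sqrt n$. It uses $O\big((D\log(2/\varepsilon)+\log(1/\eta))/\varepsilon\big)$ examples.*

For $p>2$, a polynomial amount of extra work gains a factor $\sqrt{\log n}$. Let $\xi$ be uniform on $\{0,\frac1d,\dots,1\}^n$, and fix a rational $\lambda\in[\frac12rn^{-1/p},\,rn^{-1/p}]$.

> **Algorithm 2: Linear program for $\ell_p$, $p>2$**
>
> 1. *Draw* an independent copy $\xi_i$ of $\xi$ for each example.
> 2. *Find* $f\in\mathcal P_d$ with $y_if(x_i+\lambda\xi_i)\ge1$ for all examples.
> 3. *Return* $\operatorname{sign}g$, where $g(x)=\mathbb E f(x+\lambda\xi)$.

**Theorem 2 ($\ell_p$ norms).** *Fix $2<p\le\infty$ and $c>0$. For all large $n$, Algorithm 2 with polynomially many examples is an efficient proper learner with loss $c\sqrt{n/\log n}$.*

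### 4.2 Additional analysis and comments

**Certificates.** Algorithm 1 never computes $\mathcal A$ or $\nu$, which serve only to prove feasibility. Its output comes with the robustness certificate $y\,g(x)>|\theta_x(g)|$, which holds on a $1-\varepsilon$ fraction of the distribution.

**Running time.** The exponent of the running time in Theorem 2 grows as $1/c^2$. The next section shows that no fixed polynomial allows $c\to0$.

## 5 Lower bounds

**Theorem 3 (optimality).** *Fix $d\ge6$.*

*(a) Let $4\le p\le\infty$. Under Gap-ETH, no efficient proper learner for $\ell_p$ attacks has loss $o(\sqrt{n/\log n})$.*

*(b) Let $c>0$ and $1\le p\le\infty$. An efficient proper learner for $\ell_p$ attacks with loss $O(n^{1/2-c})$ implies $\mathrm{NP}=\mathrm{RP}$.*

*(c) Take any sequence of norms on $\mathbb R^n$, $n\ge1$, each within a factor $2^{\mathrm{poly}(n)}$ of the Euclidean norm. An efficient proper learner with loss $O(n^{1/2-c})$, $c>0$, implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

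### 5.1 Making the learner compare two instances

Call a symmetric rational $k\times k$ matrix $A$ *normalized* if its absolute row sums are at most $1/k$. Put $\operatorname{val}(A)=\max_{\sigma\in\{\pm1\}^k}\sigma^\top A\sigma$.

Let $k$ be even and let $m\ge4$ be a power of four. Set $N=4m(k+1)+d-4$. A point of $\mathbb R^N$ consists of four $m\times k$ arrays $a^0,b^0,a^1,b^1$ and $4m+d-4$ auxiliary coordinates. On arrays we use the norm
$$[a]=\Big(\frac1k\sum_{i=1}^k\Big(\sum_{\alpha=1}^m a_{\alpha i}^2\Big)^2\Big)^{1/4}.$$
We need two sets of perturbations:

- $U$ contains the points whose arrays all have $[\,\cdot\,]\le1$ and whose auxiliary coordinates are at most $\omega=m^{-2}$ in absolute value.
- $V$ contains the points with entries in $[-1,1]$ that are supported on one row of $a^j$ and one row of $b^j$, for some $j$.

**Proposition 3 (comparison).** *There is an absolute constant $C_1$ with the following property. Let $A_0,A_1$ be normalized, let $\theta\in[-1,1]$ and $\delta\in(0,1]$ be rational, and let $1\le B\le k$ be an integer. Suppose $R:=C_1B^3\delta^{-5}\le\sqrt m$. In time polynomial in the input length, $m$ and $2^{k/B}$, one can construct a labeled set $S\subset\mathbb R^N\times\{\pm1\}$ such that:*

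1. *If $\min_j\operatorname{val}(A_j)\le\theta$, then some PTF equals $y$ on $x+U$ for every $(x,y)\in S$.*
2. *From any PTF that equals $y$ on $x+(R/\sqrt m)V$ for every $(x,y)\in S$, one can efficiently compute an index $j$ with $\operatorname{val}(A_j)<\theta+\delta$.*

Appendix C proves Proposition 3, and then turns these comparisons into an algorithm for maximizing $\sigma^\top A\sigma$.

### 5.2 Additional analysis and comments

**Why the scale is $1/\sqrt m$.** Each instance is encoded by a quartic form, which is nonnegative when the instance has small value. The candidate polynomial contains $m^2$ copies of this form, and auxiliary coordinates switch them on and off.

Distant examples fix the leading coefficients of the learner's output. The learner may still add lower-order terms to hide negative values, as averaging does. Examples that switch on many copies bound the *sum* of these corrections by a constant. Each copy therefore receives about $m^{-2}$, which hides a quartic only up to distance $m^{-1/2}$.

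**Accuracy.** The reduction runs the learner with error $\varepsilon<1/|S|$. It does not address learners that guarantee only a fixed constant error.

## 6 Improper learning

The restriction to proper learners in Theorem 3(b) cannot be removed.

**Theorem 4 (separation).** *For $\ell_1$ attacks there is an efficient learner with loss $3d^3(2d+4)^d$, independent of $n$. Its output can be evaluated in polynomial time.*

The classifier evaluates one polynomial at $D$ points near its input and follows the value of largest magnitude. See Appendix D.

## 7 Related work

**Efficient robust learning.** The closest work is Awasthi et al. (2019), whose model we use. Their hardness proof fixes an intended polynomial by placing pairs of examples near its graph, and our anchor examples use the same device. Their reduction concerns deciding whether a robust classifier exists. Ours concerns finding one whose existence is promised. Montasser et al. (2020) and Diakonikolas et al. (2020) study halfspaces. Bubeck et al. (2019) and Degwekar et al. (2019) construct special tasks for which robust learning is hard. When running time is ignored, a sample size linear in the VC dimension suffices (Montasser, 2026).

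**Feature-space perturbations.** Xu et al. (2009) and Ribeiro et al. (2025) bound input attacks by a ball in a kernel feature space. Yadav et al. (2026) note that such a ball is often too conservative. Proposition 2 gives a converse for local Taylor features. By Theorem 3, no efficient proper method has a better worst-case exponent than this relaxation when $d\ge6$.

**Smoothing.** Algorithm 2 is a variant of the perturb-and-smooth method (Cohen et al., 2019; Ashtiani et al., 2023). It averages the polynomial instead of taking a majority vote, which keeps the output proper. It also uses moment matching to work with bounded noise.

**Polynomial optimization and selection.** Approximation algorithms for homogeneous polynomials (Khot and Naor, 2008; Bhattiprolu et al., 2017) control the largest absolute value, whereas robustness is a one-sided condition. Ling et al. (2009) proved that biquadratic optimization is NP-hard. We need a version that preserves a constant gap. The idea that choosing between two instances can be as hard as solving them is due to Selman (1979), and the tournament argument to Ko (1983). Our averaging over switches is a form of the symmetrization of Minsky and Papert (1969).

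## 8 Conclusion and future work

For every degree $d\ge6$, the price of efficient proper learning under $\ell_\infty$ attacks is of order $\sqrt{n/\log n}$, assuming Gap-ETH. The exponent is the same for all norms. Our upper bounds also hold for degrees three to five, but we have no matching lower bound there. For $p<4$ we determine the exponent only. Improper learning beyond $\ell_1$ and the agnostic setting are not addressed here.

# Appendix

## A Problem formulation

### A.1 An inequality in one variable

Let $T=\sin\phi$, with $\phi$ uniform on $[0,2\pi]$.

**Proposition 4.** *Let $F$ be a vector-valued polynomial and $f$ a real polynomial, both of degree at most $d$, with $|F|\le f$ on $[-1,1]$. Then $|F'(0)|^2\le2d^3f(0)\,\mathbb Ef(T)$.*

*Proof.* Let $q\ge0$ on $[-1,1]$ have degree at most $d$. By the Fejér–Riesz theorem, $q(\sin\phi)=|W(\phi)|^2$ with $W(\phi)=\sum_{j=0}^dc_je^{i(j-d/2)\phi}$. Moreover $\sum_j|c_j|^2=\mathbb Eq(T)$. Hence
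$$
q'(0)^2\le4|W(0)|^2|W'(0)|^2\le4q(0)\,\mathbb Eq(T)\sum_{j=0}^d(j-d/2)^2\le2d^3q(0)\,\mathbb Eq(T),
$$
since the sum equals $d(d+1)(d+2)/12$. Apply this to $q_\pm=f\pm\langle e,F\rangle$, where $e$ is a unit vector. By Cauchy–Schwarz,
$$
2\langle e,F'(0)\rangle=q_+'(0)-q_-'(0)\le\sqrt{2d^3}\,\sqrt{2f(0)\cdot2\,\mathbb Ef(T)} .\qquad\square
$$

### A.2 Proof of Proposition 2

Set $L=d^2$ and $h=r/(2d^2)$. With $v\sim\nu$ independent of $T$, define
$$
Pf(z)=\mathbb Ef(z+hTv),\qquad Q=\tfrac12(I+P),\qquad \mathcal A=\sum_{\ell=0}^LQ^\ell .
$$
These operators preserve $\mathcal P_d$ and commute with differentiation. By linearity we may take $y=1$.

**Derivatives of $f$.** Suppose $F$ and $f_0$ have degree at most $d$ and $|F|\le f_0$ on $z+hK$. Apply Proposition 4 on each segment $z+[-1,1]hv$ and average over $v$:
$$
|\nabla F(z)|^2\le2n\,\mathbb E_v|\partial_vF(z)|^2\le\frac{4nd^3}{h^2}f_0(z)\,Pf_0(z)\le\big(C\,Qf_0(z)\big)^2,
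$$
where $C=2\sqrt{nd^3}/h$. Starting from $F=f_0=f$, induction gives
$$
|\nabla^kf|\le C^kQ^kf\quad\text{on }x+(r-kh)K .
$$
The operator $Q^\ell$ averages over shifts in $\ell hK$, and $(L+d)h\le r$. Writing $b(\ell)=Q^\ell f(x)$, we obtain
$$
|\nabla^kg(x)|\le C^k\sum_{\ell=k}^{L+k}b(\ell),\qquad g(x)=\sum_{\ell=0}^Lb(\ell),\tag{S.1}
$$
where all terms are positive.

**Comparing the two sums.** Since $T$ is symmetric, $Q-I$ lowers the degree by at least two. Therefore $b(\ell)=\sum_i\binom\ell i(Q-I)^if(x)$ is a polynomial in $\ell$ of degree at most $d/2$.

Let $M=\max_{[0,L]}|b|$. The Markov brothers' inequality gives $\max_{[0,L]}|b'|\le2(d/2)^2M/L=M/2$. Iterating, $\max_{[0,L]}|b^{(j)}|\le M/2^j$. Each point of $[0,L]$ is within $1/2$ of an integer, where $0<b\le g(x)$. So $M\le g(x)+M/4$, that is, $M\le\frac43g(x)$.

Taylor's formula at $L$ now gives $b(L+i)\le\frac43e^{i/2}g(x)$. Hence
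$$
\sum_{\ell=k}^{L+k}b(\ell)\le\Big(1+\tfrac43\sum_{i=1}^ke^{i/2}\Big)g(x)\le4^kg(x).
$$
With (S.1) and $4C=16d^{7/2}\sqrt n/r$, this proves the derivative bound. For the stated $\rho$ we have $2\rho\cdot4C\le2/5$, so $|\theta_x(g)|\le(e^{2/5}-1)g(x)\le g(x)/2$. $\square$

## B Optimization

We use two facts throughout.

First, on a finite sample we may assume that the target satisfies $y_if^*>0$ on each $x_i+rK$. Indeed, by compactness we can add a small positive constant to $f^*$.

Second, suppose a condition on $(x,y)$ is a Boolean combination of $s$ inequalities, each of degree at most two in $D$ parameters. The resulting class has VC dimension $O(D\log(2s))$ (Goldberg and Jerrum, 1995). Hence $O\big((D\log(2s)\log(2/\varepsilon)+\log(1/\eta))/\varepsilon\big)$ examples suffice for the following to hold with probability $1-\eta$: any parameter that satisfies the condition on the sample satisfies it on a $1-\varepsilon$ fraction of the distribution.

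### B.1 Proof of Theorem 1

Let $\mathcal N$ be a $1/4$-net of the unit ball of the feature space, made of grid points of polynomial bit length inside that ball. Consider the linear system in $g$
$$
y_ig(x_i)\ge8,\qquad2\langle w,\theta_{x_i}(g)\rangle\le y_ig(x_i)\qquad\text{for all }i\text{ and }w\in\mathcal N .
$$
By Proposition 2, a positive multiple of $\mathcal Af^*$ satisfies it. A feasible rational system has a solution whose bit length is polynomial in the dimension and the length of a single inequality (Schrijver, 1986, Chapter 10). Such a solution has $|\theta_{x_i}(g)|\le\frac23y_ig(x_i)$, and so $y_ig(x_i)-|\theta_{x_i}(g)|\ge8/3$.

The convex feasible set of Algorithm 1 therefore contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. The ellipsoid method finds a feasible point in polynomial time.

The condition $y\,g(x)>|\theta_x(g)|$ consists of one linear and one quadratic inequality in $g$. It therefore holds on a $1-\varepsilon$ fraction of the distribution. Proposition 1 gives $\operatorname{err}_\rho(\operatorname{sign}g)\le\varepsilon$. $\square$

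### B.2 Proof of Theorem 2

The constants $c_d,c_d',C_d>0$ depend only on $d$.

**Shifts as reweightings.** Let $(\ell_a)$ be the Lagrange basis for the nodes $a\in\{0,\frac1d,\dots,1\}$, and let $\xi_1$ be a uniform node. Put $\pi_t(a)=\mathbb E\,\ell_a(\xi_1+t)$. Then
$$\mathbb E\varphi(\xi_1+t)=\sum_a\pi_t(a)\varphi(a)$$
for every univariate $\varphi$ of degree at most $d$. The weights sum to one, are polynomials in $t$, and are uniform at $t=0$. So for $|t|\le c_d$ they form a distribution with atoms at least $1/(2d+2)$. Its $\chi^2$-divergence from the uniform distribution is at most $C_dt^2$.

Let $\|z\|_p\le r/\gamma$ with $\gamma=c\sqrt{n/\log n}$, and set $v=z/\lambda$. Then $\|v\|_\infty\le2n^{1/p}/\gamma\le c_d$ for large $n$, and $|v|\le2\sqrt n/\gamma$. Let $\pi=\bigotimes_i\pi_{v_i}$. Checking each monomial gives
$$
g(x+z)=\mathbb E_{\xi\sim\pi}f(x+\lambda\xi).\tag{S.2}
$$
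The density of $\pi$ with respect to the uniform law has second moment at most $e^{C_d|v|^2}\le n^{4C_d/c^2}$.

**From signs to means.** Let $\varphi$ have degree at most $d$, and put $X=\varphi-\mathbb E_\pi\varphi$. Hypercontractivity on finite product spaces gives $\mathbb EX^4\le H(\mathbb EX^2)^2$, with $H$ depending only on $d$ (O'Donnell, 2014, Chapter 10). By Hölder's inequality,
$$\|X\|_2/\sqrt H\le\mathbb E|X|=2\,\mathbb EX_-\le2\|X\|_2\Pr(X<0)^{1/2}.$$
Thus $\Pr_\pi(\varphi\le\mathbb E_\pi\varphi)\ge c_d':=1/(4H)$. This also holds trivially when $X=0$.

Set $\tau=\frac12(c_d')^2n^{-4C_d/c^2}$. Call $(x,y)$ *good* if $\Pr_\xi(yf(x+\lambda\xi)\le0)\le\tau$ under the uniform law. For a good example, Cauchy–Schwarz shows that this event has $\pi$-probability less than $c_d'$. By (S.2) and the previous paragraph, $y\,g(x+z)>0$ for every $\|z\|_p\le r/\gamma$.

**Learning.** Since $\|\lambda\xi\|_p\le r$, the linear program is feasible. Polynomially many examples give $\Pr_{x,y,\xi}(yf(x+\lambda\xi)\le0)\le\varepsilon\tau$. By Markov's inequality, all but an $\varepsilon$ fraction of examples are good. The coefficients of $g$ are computed from the moments of $\xi$. $\square$

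## C Lower bounds

### C.1 A quartic form

In this subsection, $\|a\|_*^2=\frac1k\sum_ia_i^2$ for $a\in\mathbb R^k$. Given a normalized $A$, $\theta\in[-1,1]$ and $\delta\in(0,1]$, put $\Lambda=3(16/\delta)^4$ and $\kappa=\delta/(16\Lambda)$. For $a,b\in\mathbb R^k$ define
$$
\tau=\frac1k\sum_ia_ib_i,\qquad\Pi=\big(\|a\|_*^2\|b\|_*^2-\tau^2\big)+\Big(\frac1k\sum_ia_i^2b_i^2-\tau^2\Big),
$$
$$
\varphi(a,b)=\frac{(\theta+\delta/2)\tau^2-\tau\,a^\top Ab+\Lambda\Pi}{8\Lambda}.
$$
Both brackets in $\Pi$ are nonnegative. The form $\varphi$ is homogeneous of degree two in each of $a$ and $b$.

**Proposition 5.**

1. *If $\operatorname{val}(A)\le\theta$, then $\varphi\ge0$ everywhere.*
2. *Some pair of sign vectors has $\varphi\ge\kappa$. If $\operatorname{val}(A)\ge\theta+\delta$, some pair also has $\varphi\le-\kappa$.*
3. *The coefficients of $\varphi$ are at most one in absolute value. For $m\times k$ arrays with rows $a_\alpha,b_\beta$, we have $\sum_{\alpha,\beta}|\varphi(a_\alpha,b_\beta)|\le[a]^2[b]^2$.*

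*Proof.* (1) We may assume $\|a\|_*=\|b\|_*=1$ and $\tau\ge0$. Normalization gives $|u^\top Av|\le\|u\|_*\|v\|_*$ for all $u,v$. The first two terms of the numerator thus sum to at least $-3$. We may therefore assume $\Pi<3/\Lambda=(\delta/16)^4$.

Now $1-\tau\le\Pi$ and $\|a-b\|_*^2\le2\Pi$. For $\sigma=\operatorname{sign}a$,
$$
\|a-\sigma\|_*^2\le\frac1k\sum_i|a_i^2-1|\le\|a-b\|_*+\frac1k\sum_i|a_ib_i-\tau|+(1-\tau)\le4\sqrt\Pi .
$$
So $\|a-\sigma\|_*\le2\Pi^{1/4}$ and $\|b-\sigma\|_*\le4\Pi^{1/4}$, which gives $a^\top Ab\le\theta+6\Pi^{1/4}$. Consequently
$$(\theta+\delta/2)\tau-a^\top Ab\ge\delta/2-8\Pi^{1/4}\ge0 .$$

(2) Orthogonal sign vectors exist because $k$ is even, and they give $\varphi=1/4$. If $\operatorname{val}(A)\ge\theta+\delta$, take $a=b$ to be a maximizer. Then $\tau=1$, $\Pi=0$ and $\varphi\le-\kappa$.

(3) Let $\hat a_i$ and $\hat b_i$ be the Euclidean norms of the columns. For each monomial, Cauchy–Schwarz gives
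$$\sum_{\alpha,\beta}|a_{\alpha i}a_{\alpha i'}b_{\beta l}b_{\beta l'}|\le\hat a_i\hat a_{i'}\hat b_l\hat b_{l'}.$$
Suppose $[a],[b]\le1$, and replace the entries of $A$ by their absolute values. At $(\hat a,\hat b)$, each of $\tau^2$, $\tau a^\top Ab$, $\|a\|_*^2\|b\|_*^2$ and $\frac1k\sum a_i^2b_i^2$ is then at most one. The total is at most $(5/2+4\Lambda)/(8\Lambda)\le1$, and homogeneity gives the claim. The same calculation at the all-ones vectors bounds the coefficients. $\square$

### C.2 Proof of Proposition 3

**Reduction to $d=6$.** For $d>6$, append every $e\in\{\pm1\}^{d-6}$ to each example. Multiply the label and the target polynomial by $\prod_ie_i$. If $h$ has degree at most $d$ and classifies the new examples robustly, then $\mathbb E_e[h(\cdot,e)\prod_ie_i]$ has degree at most six and classifies the old ones robustly. So let $d=6$.

**The two candidates.** The auxiliary coordinates are $t_j\in\mathbb R$ and $s^j,u^j\in\mathbb R^m$, for $j=0,1$. Let $w_j=(s^j,u^j,a^j,b^j)$, and let $\varphi_j$ be the form built from $A_j$. Define
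$$
P_j(w_j)=\sum_{\alpha,\beta}s^j_\alpha u^j_\beta\,\varphi_j(a^j_\alpha,b^j_\beta),\qquad f_j=t_j-P_j(w_j).
$$

Let $\Gamma$ be the set of points where $(w_0,w_1)$ is a nonnegative integer vector with sum at most $36$, and $t_j=P_j(w_j)$ for both $j$.

*A polynomial $H\in\mathcal P_6$ that vanishes on $\Gamma$ lies in the span of $f_0,f_1$.* To see this, write $H=\sum_{i,l}t_0^it_1^lH_{il}(w_0,w_1)$. The polynomial $\sum P_0^iP_1^lH_{il}$ has degree at most $36$ and vanishes on the integer simplex of that order, so it is zero. For $(i,l)\ne(0,0)$, the monomials of its $(i,l)$ term have degree in $[6i,6i+5]$ in $w_0$ and in $[6l,6l+5]$ in $w_1$. These terms cannot cancel each other, and their sum $-H_{00}$ has degree at most six. Since $P_0,P_1\ne0$, it follows that $H_{10},H_{01}$ are constants and $H_{il}=0$ for $i+l\ge2$. This proves the claim.

Write $\|H\|_c$ for the largest absolute coefficient. We can compute an integer $L\ge1$ of polynomial bit length such that, for all $E\in\mathcal P_6$:

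- If the monomials $t_0$ and $t_1$ have coefficient zero in $E$, then $\|E\|_c\le L\max_\Gamma|E|$. This follows from the claim and Cramer's rule.
- If $\|E\|_c\le1$, then $|E|\le L$ on $[-100,100]^N$. Also, $E$ is $L$-Lipschitz in the sup norm on $x+[-1,1]^N$ for each $x\in\Gamma$.

Put $\zeta=\omega/(2L^3)$ and $M=2kL/\zeta$. Give weight $1$ to the array coordinates, $2$ to $s$ and $u$, and $8$ to $t$. Let $\Psi$ multiply each coordinate of weight $W$ by $M^W$. Then $f_j\circ\Psi=M^8f_j$.

**The examples.** Split the $2k$ coordinates of a pair of rows into $B$ blocks of size at most $\lceil2k/B\rceil$. Let $\Sigma$ contain the vectors that have entries $\pm1$ on at most three blocks and vanish elsewhere.

For each $\pi\in\{\frac14,\frac12,\frac34,1\}$, fix a 5-wise independent distribution of Bernoulli($\pi$) bits $(\chi,\chi')\in\{0,1\}^{2m}$ with support of size at most $(2m)^5$. One is obtained by evaluating a random polynomial of degree at most four over $\mathbb F_{2m}$ and testing membership in a set of density $\pi$.

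There are three kinds of examples. The last two are included for both values of $j$, with $w_{1-j}=0$.

- *Anchors.* For $x\in\Gamma$, add $\pm\zeta$ to both $t_0$ and $t_1$, apply $\Psi$, and use the label $\pm1$.
- *Caps.* Take any $(\chi,\chi')$ in one of the four supports. Take $(\bar a,\bar b)=c\sigma/\sqrt m$ with $\sigma\in\Sigma$ and $c\in\{0,\frac13,\frac23,1\}$. Set $s^j=\chi$, $u^j=\chi'$, $a^j_\alpha=\chi_\alpha\bar a$, $b^j_\beta=\chi'_\beta\bar b$ and $t_0=t_1=\pm100$. Use the label $\pm1$.
- *Probes.* For each $(\alpha,\beta)$, let $s^j$ and $u^j$ be the $\alpha$-th and $\beta$-th basis vectors. Set $a^j=b^j=0$ and $t_0=t_1=-5\omega$. Use the label $-1$.

Finally, close the set under the two maps $(t,s)\mapsto(-t,-s)$ and $(t,u)\mapsto(-t,-u)$. Each acts on both values of $j$ and flips the label. The resulting set $S$ can be built in the stated time.

**Proof of part 1.** Suppose $\operatorname{val}(A_j)\le\theta$, so that $\varphi_j\ge0$. We show that $f_j$ works. The two sign changes negate $f_j$ and preserve $U$, so it suffices to check the three kinds of examples.

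At an anchor, undo $\Psi$. Then $f_j=\pm\zeta$, and a perturbation from $U$ moves each coordinate by at most $k/M$. It changes $f_j$ by at most $Lk/M=\zeta/2$.

At a cap the arrays have $[\,\cdot\,]\le1$. After perturbation, Proposition 5(3) gives $|P_j|\le(1+\omega)^2\cdot16\le64$, so $f_j$ has the sign of $t_j$.

At a perturbed probe for index $j$, every product $s_{\alpha'}u_{\beta'}$ is within $3\omega$ of its unperturbed value. So $P_j\ge\varphi_j(a_\alpha,b_\beta)-3\omega\ge-3\omega$, and $f_j\le-\omega$. At a perturbed probe for the other index, $|P_j|\le\omega^2$, and again $f_j<0$.

**Proof of part 2.** Let $h$ be the given polynomial. Average it, with the corresponding signs, over the four sign changes. The result satisfies $yh>0$ on all the required sets. The inequality is strict because every orbit contains a negative label. Each monomial of $h$ now has odd degree in $(t,s)$ and odd degree in $(t,u)$.

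Output the index $j$ for which the monomial $t_j$ has the larger absolute coefficient in $h$. We show that $\operatorname{val}(A_j)<\theta+\delta$.

*Step 1: the anchors fix the leading terms.* Let $H$ be the positive multiple of $h\circ\Psi$ with $\|H\|_c=1$. It changes sign within distance $\zeta$ of every point of $\Gamma$, so $|H|\le L\zeta$ on $\Gamma$. Let $\lambda_i$ be the coefficient of $t_i$ in $H$, and put $E=H-\lambda_0f_0-\lambda_1f_1$. Then $\|E\|_c\le L^2\zeta=\omega/(2L)$.

The polynomials $f_0,f_1$ share no monomial and have $\|f_i\|_c=1$. Hence $|\lambda_j|\ge1/2$. Rescale so that $|\lambda_j|=1\ge|\lambda_{1-j}|$ and $\|E\|_c\le\omega/L$, and normalize $h=M^8H\circ\Psi^{-1}$.

In passing from $H$ to $h$, a monomial of weight $W$ is multiplied by $M^{8-W}$. The monomials of $E$ with $W\ge8$ therefore contribute at most $\omega$ on $[-100,100]^N$. A monomial with $W<8$ contains no $t$. By parity it is linear in $s$, linear in $u$, and of degree at most three in the arrays. Set $w_{1-j}=0$ and $t_0=t_1=t$, and drop the superscript $j$. On that cube,
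$$
\big|h-(\lambda_0+\lambda_1)t+\lambda_jP_j-q\big|\le\omega,\qquad q=\sum_{\alpha,\beta}s_\alpha u_\beta\,q_{\alpha\beta}(a,b),\tag{S.3}
$$
with $\deg q_{\alpha\beta}\le3$.

*Step 2: the caps bound the lower-order terms.* Define the cubic polynomial
$$
\bar q(\bar a,\bar b)=\sum_{\alpha,\beta}q_{\alpha\beta}(\bar a\text{ in row }\alpha,\ \bar b\text{ in row }\beta,\ \text{zero elsewhere}).
$$
Below, $C$ denotes absolute constants.

At a cap, $|P_j|\le1$. The two labels and (S.3) then give $|q|\le202$. Fix $(\bar a,\bar b)$ and average over $(\chi,\chi')$. Each monomial involves at most five bits, including $\chi_\alpha$ and $\chi'_\beta$. The average is therefore $\pi^2\Phi(\pi)$ for a single polynomial $\Phi$ of degree at most three.

The constant term of $\Phi$ collects the monomials that involve no other row, so $\Phi(0)=\bar q(\bar a,\bar b)$. Interpolating from the four values of $\pi$ gives
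$$
|\bar q(c\sigma/\sqrt m)|\le C\qquad\text{for }\sigma\in\Sigma,\ c\in\{0,\tfrac13,\tfrac23,1\}.
$$

Now let $\sigma\in\{\pm1\}^{2k}$ be arbitrary. Each monomial of $\bar q$ involves at most three blocks. By inclusion–exclusion, the sum of the monomials that involve exactly a given set of blocks is a signed sum of at most eight of the values just bounded. Hence $|\bar q(c\sigma/\sqrt m)|\le CB^3$ at the four values of $c$. Extrapolating this cubic in $c$ gives
$$
|\bar q(R\sigma/\sqrt m)|\le CB^3R^3.\tag{S.4}
$$

*Step 3: the probes.* Suppose $\operatorname{val}(A_j)\ge\theta+\delta$. By Proposition 5(2), whatever the sign of $\lambda_j$, some $\sigma\in\{\pm1\}^{2k}$ has $\lambda_j\varphi_j(\sigma)\le-\kappa$. Perturb probe $(\alpha,\beta)$ by setting $(a_\alpha,b_\beta)=R\sigma/\sqrt m$. This perturbation lies in $(R/\sqrt m)V$, so (S.3) gives
$$
0>h\ge-11\omega+\kappa R^4/m^2+q_{\alpha\beta}.
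$$
Sum over the $m^2$ probes and use (S.4):
$$\kappa R^4<11+CB^3R^3.$$
Since $\kappa$ is a constant multiple of $\delta^5$, this is false for $R=C_1B^3\delta^{-5}$ with $C_1$ large. $\square$

### C.3 Proof of Theorem 3

**The hard problem.** The input is $v\in[0,1]$ and a $k\times k$ matrix $A$ such that $5A$ is normalized. The task is to distinguish $\operatorname{val}(A)\ge v$ from $\operatorname{val}(A)<v-\delta_0$. For some constants $\delta_0\in(0,1)$ and $c_0>0$, this is NP-hard, and under Gap-ETH it has no $O(2^{c_0k})$-time algorithm.

To see this, start from gap 3-SAT, which is NP-hard by the PCP theorem. The linear-size reductions of Papadimitriou and Yannakakis (1991) and Garey et al. (1976) give MAX-2SAT with bounded occurrences and a constant gap. In $\pm1$ variables, the objective is a constant plus a linear form plus a quadratic form. Drop the constant, double the number of variables, and multiply the linear form by the average of the new variables. This last step preserves the maximum, because the quadratic form is even. The result is a quadratic form with bounded row sums, which we divide by a suitable multiple of $k$.

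**Embedding the examples.** An *embedding of distortion $G\ge1$* consists of a rational radius $r$ and linear maps $J:\mathbb R^N\to\mathbb R^n$ and $Z:\mathbb R^n\to\mathbb R^N$, with $J$ rational, such that
$$
ZJ=I,\qquad Z(rK)\subseteq U,\qquad J(V)\subseteq GrK .
$$
The condition on the auxiliary coordinates can always be met by rescaling them, since $V$ does not involve them. We use three embeddings.

- *For $p\ge2$,* take $n=N$ and an $m\times m$ Hadamard matrix $\mathsf H$. On each column of each array, let $J=\mathsf H^\top$ and $Z=\mathsf H/m$. Then $Z$ maps a column $z$ to a column of squared Euclidean norm $\frac1m\sum_\alpha z_\alpha^2$. A point of $J(V)$ has at most $2mk$ nonzero entries, each of absolute value at most one.
  - If $p\ge4$, take $r\in[\frac12,1]\cdot(mk)^{1/p}$. The power mean inequality gives $[\,\cdot\,]\le1$ on $Z(rK)$, and $G=4$ works.
  - If $2\le p<4$, take $r\in[\frac12,1]\cdot m^{1/p}$. Each column then has norm at most one, and $G=4k$ works.
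- *For $p<2$,* the identity with $r=1$ has $G=2k$.
- *For a general norm,* take $n=2N$. The proportional Dvoretzky–Rogers factorization (Bourgain and Szarek, 1988), in dual form, gives maps with $ZJ=I$, $|Zx|\le\|x\|$ and $\|Jy\|\le C\|y\|_1$, for an absolute constant $C$. Round $J$ to a matrix $J'$ of polynomial bit length, so finely that $ZJ'$ is within $1/2$ of $I$ in operator norm and each column moves by at most one in $\|\cdot\|$. Replace $Z$ by $(ZJ')^{-1}Z$ and take $r=1/2$. Then $G=O(k)$. The matrix $J'$ is supplied as advice.

Suppose the learner's loss satisfies
$$
\gamma(n)\le\sqrt m/(GR).\tag{S.5}
$$
We may take $\gamma\ge1$, so this implies $R\le\sqrt m$. Run the learner on the uniform distribution over $\{(Jx,y):(x,y)\in S\}$ with $\varepsilon<1/|S|$.

If $\min_j\operatorname{val}(A_j)\le\theta$, the polynomial of Proposition 3(1), composed with $Z$, has $\operatorname{err}_r=0$. With probability $1-\eta$, the learner's output composed with $J$ then satisfies the hypothesis of Proposition 3(2). Call the index it yields the *loser*. If the learner exceeds its time bound or returns invalid output, choose the loser arbitrarily. Except with probability $\eta$:

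$$\text{an instance of value at least }\theta+\delta\text{ does not lose to one of value at most }\theta.\tag{S.6}$$

**Partial assignments.** For $\sigma\in\{\pm1\}^F$ with $\emptyset\ne F\subseteq\{1,\dots,k\}$, extended by zero, put
$$
A_\sigma=A-\frac2{5k}\Big(I_F-\frac{\sigma\sigma^\top}{|F|}\Big).
$$
This matrix is normalized. Its value is the maximum of $x^\top Ax$ over sign vectors $x$ extending $\sigma$. Indeed, after a global sign change, $x$ disagrees with $\sigma$ in $\ell\le|F|/2$ places. It then pays a penalty of $\frac{8\ell}{5k}(1-\ell/|F|)\ge\frac{4\ell}{5k}$. Correcting those places changes $x^\top Ax$ by at most $\frac{4\ell}{5k}$.

**From comparisons to search.** Suppose $\operatorname{val}(A)\ge v$. Split the variables into $B$ blocks of size at most $\lceil k/B\rceil$, and set $\delta=\delta_0/B$. We keep a list of partial assignments, starting with the empty one. After round $i$, the list will contain one of value at least $v-i\delta$.

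In round $i$, extend every list member in all ways to block $i$. Compare all pairs of extensions with $\theta=v-i\delta$. This gives a tournament on at most $2^k$ candidates. Repeatedly select a candidate that beats at least half of the others remaining, and remove it together with those it beats. At most $k+1$ candidates are selected, and they form the new list.

By induction, some candidate has value at least $\theta+\delta$. It is either selected or loses to a selected one. By (S.6), the new list contains a candidate of value greater than $\theta$.

After $B$ rounds we hold a full assignment with $x^\top Ax\ge v-\delta_0$. We check this directly, which decides the hard problem with one-sided error. Take $\eta$ to be one third of the inverse of an upper bound on the number of comparisons. The total time is at most $(mk\,2^{k/B})^{C_0}$, where $C_0$ does not depend on $k$, $m$ or $B$.

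**Part (a).** Fix an integer $B>2C_0/c_0$, so that $R$ is a constant and $G=4$. Let $m$ be the least power of four with $m\ge2^{k/B}$. Then $n=O(mk)$ and $\log_2n\ge k/B$, so $n/\log n=O(m)$. A loss of $o(\sqrt{n/\log n})$ is therefore $o(\sqrt m)$, and (S.5) holds for large $k$. The running time is $2^{2C_0k/B}\,\mathrm{poly}(k)=O(2^{c_0k})$, contradicting Gap-ETH.

**Parts (b) and (c).** Take $B=k$, so that $R$ and $G$ are polynomial in $k$. Since $n=O(mk)$, a loss of $O(n^{1/2-c})$ satisfies (S.5) for some $m=k^{O(1/c)}$. The search then runs in randomized polynomial time. For $\ell_p$ this gives $\mathrm{NP}=\mathrm{RP}$. For a general norm it uses polynomial advice, and gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. $\square$

## D Improper learning

### D.1 Proof of Theorem 4

Let $\mathcal Z$ be the set of the $D$ nonnegative integer vectors with sum at most $d$. By linear programming, find $f\in\mathcal P_d$ with $y_if(x_i+\frac rd\mu)\ge1$ for all examples and all $\mu\in\mathcal Z$. This is feasible because $\|\frac rd\mu\|_1\le r$. Output
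$$
h(x)=\operatorname{sign}\Big(\max_{\mu\in\mathcal Z}f\big(x+\tfrac rd\mu\big)+\min_{\mu\in\mathcal Z}f\big(x+\tfrac rd\mu\big)\Big).
$$
Apply the VC bound of Appendix B with $s=D$. For a $1-\varepsilon$ fraction of $(x,y)$, the polynomial $\varphi(z)=yf(x+\frac rdz)$ is positive on $\mathcal Z$. Fix such an example and let $M=\max_{\mathcal Z}\varphi$.

Newton's formula gives $\varphi(z)=\sum_{\mu\in\mathcal Z}\Delta^\mu\varphi(0)\prod_i\binom{z_i}{\mu_i}$, where the finite differences are at most $2^dM$ in absolute value. By Vandermonde's identity,
$$
\sum_{\mu\in\mathcal Z}\prod_i\Big|\binom{z_i}{\mu_i}\Big|\le\sum_{\mu\in\mathcal Z}\prod_i\binom{|z_i|+\mu_i-1}{\mu_i}=\binom{\|z\|_1+d}d\le(1+\|z\|_1)^d .
$$
Hence $|\varphi|\le(2d+4)^dM$ whenever $\|z\|_1\le d+1$. On any segment $\mu+[-1,1]e$ with $\|e\|_1=1$, the Markov brothers' inequality bounds the derivative of $\varphi$ by $d^2(2d+4)^dM$.

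An attack of size $r/\gamma$ shifts $z$ by at most $d/\gamma$ in $\ell_1$. For $\gamma=3d^3(2d+4)^d$, it changes each of the $D$ values by at most $M/3$. The maximum stays at least $2M/3$ and the minimum at least $-M/3$. Their sum is positive, so $h$ predicts $y$. $\square$
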